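# PSPACE-Completeness and Encoder Complexity of the $K$-Receiver Degraded Broadcast Channel with Confidential Messages

Claude

*Autonomous unpublished manuscript*

**Abstract**

The secrecy capacity region of the $K$-receiver degraded broadcast channel (BC) with a degraded wiretapper has a single-letter formula. We show that, when the channel is part of the input, testing membership in this region to within an inverse-polynomial gap $\epsilon$ is PSPACE-complete, even without the wiretapper. The difficulty extends to the codes. Polynomial blocklength always suffices, but unless PSPACE = AM, encoders of size polynomial in the description length $s$ and in $1/\epsilon$ do not, even if design and decoding are free. Encoders and decoders for all channels can be constructed in randomized polynomial time if and only if BPP = PSPACE. Under an Arthur–Merlin exponential time hypothesis, the worst-case encoder size for large fixed $K$ is $s^{\Theta(K)}$, at a gap that depends only on $K$. Unconditionally, some channels need auxiliary alphabets exponential in $K$. Finally, for every fixed $K\ge2$, it is NP-hard to tell whether all receivers can nearly attain their individual secrecy capacities at once or time division is nearly optimal.

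## I. Introduction

A wireless transmitter that serves many users is also heard by parties it does not wish to serve. Wyner [1] and Csiszár and Körner [2] found the rates at which one message can be protected from such a listener. For the degraded BC of Bergmans [3] and Gallager [4], the secrecy capacity region was obtained by Bagherikaram *et al.* [5] for two receivers. Ekrem and Ulukus [6] and Choo and Wong [7] treated $K$ receivers, using one superposition layer for each.

A designer would next want to evaluate this region and to build codes that approach it. With one receiver, evaluation is a concave maximization. For binary-input symmetric channels, polar codes approach capacity at a cost polynomial in the reciprocal gap [8]. They have also been adapted to wiretap channels [9], to BCs [10], and to degraded BCs with many receivers and secrecy constraints [11]. These constructions hold the channel and the auxiliary distributions fixed, so the dependence on $K$ and on the alphabets is absorbed into constants.

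On the negative side, the optimization for the degraded BC is known to be nonconvex [12]. The closest earlier result is that of Leditzky *et al.* [13], who proved that the multiple-access capacity region is NP-hard to evaluate. We borrow their idea of turning a game into a channel. There are also hardness results for one-shot broadcast coding in a query model [14] and for secure network coding [15], and general Gaussian networks have uncomputable capacity [16].

In this paper, we show that the single-letter region of [6], [7] is PSPACE-complete and, under standard complexity assumptions, cannot be approached by efficient encoders. Both statements already hold for the classical channel of [3], [4]. We know of no earlier encoder lower bound of this kind for a memoryless model with a single-letter capacity region. The reason is that superposition layers can be forced to act as the rounds of an interactive proof. A receiver obtains its full rate only if the symbols of its round are undetermined before its layer and determined after it. Our lower bounds are worst-case statements about channels with growing alphabets, and they do not conflict with [8]–[11].

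Section II gives the model. Section III states the results, with achievability in Section III-A, the equivocation calculation in Section III-B and the algorithms in Section III-C. Section IV proves the lower bounds, and Section V concludes.

## II. Channel Model

Logarithms are to base 2, and $h$ is the binary entropy function. We write $\|\cdot\|\in[0,1]$ for total variation distance and $\mathsf u$ for a uniform distribution. Boldface denotes $n$-sequences, $\mathbf Y^{i-1}$ denotes the first $i-1$ symbols of $\mathbf Y$, and $W^k=(W_1,\dots,W_k)$.

The channel is discrete, memoryless and physically degraded:
$$X\to Y_K\to\cdots\to Y_1\to Z. \tag{1}$$
Receiver 1 is the weakest, as in [6]; the numbering in [7] is the reverse. The secrecy capacity region $\mathcal R$ consists of the tuples $R\ge0$ with
$$R_k\le r_k\triangleq I(U_k;Y_k|U^{k-1})-I(U_k;Z|U^{k-1})=I(U_k;Y_k|U^{k-1},Z) \tag{2}$$
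for some finite-valued $U^{K-1}$ with $U^{K-1}\to X\to (Y_1,\dots,Y_K,Z)$, where $U_K=X$. Replacing $U_k$ by $U^k$ for $k<K$ gives the usual *Markov form* $U_1\to\cdots\to U_{K-1}\to X$. Our arguments start from (2) and do not depend on the proofs in [6], [7].

Let $\phi_k(p)=I(X;Y_k|Z)$ for $X\sim p$, and let $P_k$ be the conditional law of $X$ given $U^k$. Then
$$r_k=\mathbb E[\phi_k(P_{k-1})-\phi_k(P_k)]. \tag{3}$$

An *$\epsilon$-code for $R$* has independent uniform messages $W_k\in\{0,1\}^{\ell_k}$, a stochastic encoder, and a decoder for $W_k$ at receiver $k$, such that
$$\ell_k\ge n(R_k-\epsilon),\qquad P_e\le\epsilon,\qquad I(W^K;\mathbf Z)\le n\epsilon. \tag{4}$$
Here $P_e$ is the probability that some receiver errs. The encoder is a Boolean circuit acting on the messages and on uniform random bits. Its *size* counts gates, inputs and outputs. We call $R$ *$\epsilon$-far* if no $r\in\mathcal R$ has $r_k\ge R_k-\epsilon$ for all $k$.

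An instance lists the $K+1$ transition matrices in (1) and the tuple $R$, all rational, in $s$ bits. The integer $1/\epsilon$ is given in unary. A *universal efficient scheme* is a randomized algorithm with running time $\mathrm{poly}(s,1/\epsilon)$ that, whenever $R\in\mathcal R$, outputs encoder and decoder circuits of an $\epsilon$-code with probability at least $2/3$.

As usual, BPP is randomized polynomial time and AM is the class with two-message Arthur–Merlin proofs. If PSPACE = AM, the polynomial hierarchy collapses. One result uses the following fixed-exponent form of a conjecture from [17]; see also [18].

*AMETH:* For some $\delta_0>0$, no two-message Arthur–Merlin protocol verifies the number of satisfying assignments of an $m$-variable CNF formula $F$ in time $2^{\delta_0m}\mathrm{poly}(|F|)$.

We shall use a standard continuity bound. If two laws of $(A,B)$ are within distance $\theta$, their values of $H(A|B)$ differ by at most
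$$\theta\log|\mathcal A|+2\sqrt\theta. \tag{5}$$
To see this, write both laws as mixtures with a common component of weight $1-\theta$, condition on the mixture indicator, and use $h(\theta)\le2\sqrt\theta$.

## III. The Complexity of the Secrecy Capacity Region

*Theorem 1:* Distinguishing instances with $R\in\mathcal R$ from instances in which $R$ is $\epsilon$-far is PSPACE-complete. This remains true when $Z$ is constant.

*Theorem 2:*

a) Every $R\in\mathcal R$ has an $\epsilon$-code of blocklength $\mathrm{poly}(K,\log|\mathcal X|,1/\epsilon)$ with an encoder of size $(|\mathcal X|+K)^K\,\mathrm{poly}(|\mathcal X|,K,1/\epsilon)$.

b) Suppose that every instance with constant $Z$ and $R\in\mathcal R$ has an $\epsilon$-code with an encoder of size $\mathrm{poly}(s,1/\epsilon)$, the decoders being unrestricted. Then PSPACE = AM.

c) A universal efficient scheme exists if and only if BPP = PSPACE.

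d) Assume AMETH. There are constants $c_0,c_1>0$ such that, for every sufficiently large fixed $K$ and $\epsilon=K^{-c_1}$, the $K$-receiver instances with $R\in\mathcal R$ do not all have $\epsilon$-codes with encoders of size $O(s^{c_0K})$.

In b) and d), the encoder may be tailored to the channel with unlimited effort. In d), the gap does not shrink as the channel grows. Our proof of that part uses the wiretapper.

*Theorem 3:* In the Markov form of (2), alphabets with $|\mathcal U_k|\le(|\mathcal X|+K)^k$ suffice. Conversely, let $K\ge2$ and let $q\ge2$ be a power of two. There are a channel with $|\mathcal X|=(K-1)q$ and a tuple $R\in\mathcal R$ such that every Markov chain of auxiliaries with $r_j\ge R_j-(5K)^{-48}$ for all $j$ has
$$|\mathcal U_k|\ge q^k/2,\qquad k=1,\dots,K-1.$$
For $q=2$, $Z$ can be taken constant.

Let $\mathsf C_k=\max_p\phi_k(p)$ be the secrecy capacity of receiver $k$ alone. The region lies between the time-division simplex and the box $\prod_k[0,\mathsf C_k]$, which differ by a factor $K$. The next theorem shows that no polynomial-time approximation has a smaller factor unless P = NP.

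*Theorem 4:* Fix $K\ge2$ and $0<\zeta<1/3$. Among channels with all $\mathsf C_k\ge1/\mathrm{poly}(s)$, it is NP-hard to distinguish the following two cases:

i) $(1-\zeta)(\mathsf C_1,\dots,\mathsf C_K)\in\mathcal R$;

ii) every $R\in\mathcal R$ satisfies $\sum_kR_k/\mathsf C_k\le1+\zeta$.

*Proof:* The upper bounds in these theorems are proved in the rest of this section, and the lower bounds in Section IV. ■

### A. Proof of Achievability

We use Wyner's randomization in every layer, together with affine codes and a symbol map as in [19, Sec. 6.2]. Fix $R\in\mathcal R$.

1) Reducing the auxiliary alphabets:

Regard the values of $U^0,U^1,\dots,U^K$ as the nodes of a tree. Attach to each node the conditional law of $X$ and the conditional expectations of the terms in (3) for all later layers. A node's data are determined by the mean, over its children, of a vector of dimension at most $|\mathcal X|-1+K$. By Carathéodory's theorem, $d=|\mathcal X|+K$ suitably reweighted children give the same mean. Pruning from the root downwards therefore preserves every $r_k$. This standard argument gives the first claim of Theorem 3.

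Now round every branching distribution to multiples of $2^{-b}$. The joint law moves by at most $Kd2^{-b}$. By (3), each $r_k$ is a signed sum of four conditional entropies of $X$. By (5), some $b=O(\log(d/\epsilon))$ changes each $r_k$ by at most $\epsilon/10$. We may thus take
$$X=G(V_1,\dots,V_K),\qquad V_1,\dots,V_K\text{ independent and uniform on }\mathbb F_2^b, \tag{6}$$
with $V_k$ in place of $U_k$ in (2). Table lookup in the pruned tree computes $G$ with a circuit of size $d^K\mathrm{poly}(d,1/\epsilon)$.

The remaining steps apply to any $G$ with $r_k\ge R_k-3\epsilon/10$ for all $k$.

2) Random codebook generation and encoding:

Put $I_k=I(V_k;Y_k|V^{k-1})$, $I'_k=I(V_k;Z|V^{k-1})$ and $\delta=\epsilon/(100K)$. For $n\ge2/\delta$, choose nonnegative integers with
$$n(r_k-3\delta)\le\ell_k\le n(r_k-2\delta)^+,\qquad n(I'_k-3\delta)\le\ell'_k\le n(I'_k-2\delta)^+.$$
The rate condition in (4) holds. Also, $\ell_k+\ell'_k$ is either zero or at most $n(I_k-2\delta)$.

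The codebook $\mathcal B$ consists of independent, uniformly random affine maps $\mathbb F_2^{\ell_k+\ell'_k}\to\mathbb F_2^{bn}$. The encoder draws $W'_k$ uniformly from $\{0,1\}^{\ell'_k}$, maps $(W_k,W'_k)$ to $\mathbf V_k$, and sends $X_i=G(V_{1i},\dots,V_{Ki})$. Within a layer, the codewords are uniform and pairwise independent.

3) Decoding and probability of error:

Receiver $k$ decodes layers $j=1,\dots,k$ in order, each time maximizing $\prod_ip(y_{ki}|v_{1i},\dots,v_{ji})$. Consider stage $j$ with the true earlier layers supplied. The information density is $b+\log p(V_j|V^{j-1},Y_k)$, and its mean is at least $I_j$. Its variance is at most $(b+3)^2$, because $\Pr\{-\log p(V_j|V^{j-1},Y_k)>b+t\}\le2^{-t}$.

Apply Chebyshev's inequality to the true codeword and Markov's inequality to each competitor, at the threshold $n(I_j-\delta)$. The stage fails with probability at most
$$\xi=\frac{(b+3)^2}{n\delta^2}+2^{-n\delta}.$$
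Hence $\mathbb EP_e\le K^2\xi$.

### B. Equivocation Calculation

By the same argument, a wiretapper given $W^K$ can recover $W'=(W'_1,\dots,W'_K)$ with error probability at most $K\xi$. Averaged over the codebook, $\mathbf X$ is i.i.d., and $\sum_kI'_k=I(X;Z)$. Fano's inequality gives
$$\begin{aligned}
I(W^K;\mathbf Z|\mathcal B)&=I(W^K,W';\mathbf Z|\mathcal B)-\sum_k\ell'_k+H(W'|W^K,\mathbf Z,\mathcal B)\\
&\le3nK\delta+1+nK\xi\log|\mathcal X|.
\end{aligned}$$
For some $n=\mathrm{poly}(K,\log|\mathcal X|,1/\epsilon)$, both $\mathbb EP_e$ and the mean leakage per symbol are at most $\epsilon/20$. The random codebook then gives an $\epsilon$-code with probability at least $0.9$. This proves Theorem 2a).

### C. Computation in Polynomial Space

Let $\tilde\phi_k$ be a polynomial-time, fixed-precision approximation of $\phi_k$ with error at most $\epsilon/20$. Given $G$ and a prefix $v$ of length $j$, let $p_v$ be the law of $X$ given $V^j=v$. Define $a_v(k)=0$ for $k\le j$, and
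$$a_v(k)=\mathbb E[\tilde\phi_k(p_{V^{k-1}})-\tilde\phi_k(p_{V^k})\mid V^j=v],\qquad k>j.$$
Call $(p,a)$ *realizable at depth $j$* if it equals $(p_v,a_v)$ for some $G$ and some such $v$. These pairs have polynomial bit length.

At depth $K$, a pair is realizable exactly when $p$ is a point mass and $a=0$. At depth $j<K$, it is realizable exactly when there are $2^b$ pairs $(p_w,a_w)$, realizable at depth $j+1$, with
$$p=2^{-b}\sum_wp_w,\qquad a=2^{-b}\sum_w\big(a_w+[\tilde\phi_{j+1}(p)-\tilde\phi_{j+1}(p_w)]e_{j+1}\big),$$
where $e_{j+1}$ is a unit vector. Since $2^b$ is polynomial and the recursion has depth $K$, exhaustive search decides realizability in polynomial space.

Accept if some pair realizable at depth 0 has $a(k)\ge R_k-\epsilon/5$ for all $k$. Every $R\in\mathcal R$ is accepted. Conversely, acceptance yields a map $G$ with $r_k\ge R_k-3\epsilon/10$. The problem in Theorem 1 is therefore in PSPACE.

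Taking the lexicographically first witness at every node defines one such $G$, whose values and posteriors are computable in polynomial space. So are the lengths $\ell_k,\ell'_k$ and, given $\mathcal B$, all output bits of the encoder and decoders. If BPP = PSPACE, these have randomized polynomial-time algorithms. Amplify them until one random string is correct on all inputs with probability $0.99$, and hard-wire that string together with a random $\mathcal B$. This proves the "if" part of Theorem 2c).

## IV. Proof of Converse

### A. Games and Tests

We use games against nature [20]. A *game* has $T$ rounds and variables in an alphabet $\mathbb A=\mathbb F_2^{\log q}$. In a *coin round*, one variable is drawn uniformly. In a *player round*, the player sets any number of variables, knowing the past. There are $M$ constraints, with repetition allowed. Each lists three variables, not necessarily distinct, and a nonempty set of allowed assignments.

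The game is *winnable* if some strategy always satisfies all constraints. For $0<\gamma\le1$, it is *$\gamma$-losing* if both of the following hold:

- every coin variable occurs in at least $\gamma M$ constraints;
- every randomized strategy violates an expected fraction at least $\gamma$ of the constraints.

A *test* randomly maps a symbol $a$ to a public output $D$ and a bit $B$. We need two tests.

- *Decoy test.* Draw a uniform symbol $a'$ and a uniform bit $B$. Let $D=(a,a')$ if $B=0$, and $D=(a',a)$ otherwise. If $a\sim\pi$, Pinsker's inequality applied to the first coordinate of $D$ gives
$$1-H(B|D)\ge\tfrac12\|\pi-\mathsf u\|^2. \tag{7}$$
Moreover, $H(B|D)=1$ when $\pi=\mathsf u$, and $H(B|D,a)$ is the reciprocal of the alphabet size.
- *Parity test.* Let $D$ be a uniform nonzero element of $\mathbb A$, and let $B=\langle D,a\rangle$. With $\tilde a$ an independent copy of $a$, the bound $h(p)\ge4p(1-p)$ gives
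$$H(B|D)\ge2\Pr\{\langle D,a+\tilde a\rangle=1\}\ge\Pr\{a\ne\tilde a\}\ge1-\max\pi.$$

For $q>2$, the *standard test* runs one of these two, chosen by a fair coin that is included in $D$. For $q=2$, it simply sets $B=a$, with $D$ constant. Write $\psi(\pi)=H(B|D)$ for the standard test. In both cases $\psi(\mathsf u)=1$, and $\psi$ has a common value $\psi_0$ on point masses, namely $1/(2q)$ or $0$. Furthermore,
$$1-\psi(\pi)\ge\tfrac14\|\pi-\mathsf u\|^2,\qquad\psi(\pi)-\psi_0\ge\tfrac14(1-\max\pi). \tag{8}$$

### B. The Channel of a Game

Given a game and $\gamma$, set
$$K=T+1,\qquad\rho=\Big(\frac{\gamma}{25T}\Big)^{12},\qquad\epsilon_0=\rho^2.$$
Represent each player variable as the sum of two *shares* in $\mathbb A$. A coin variable is its own single share. Let $t(j)$ be the round of share $j$. Each constraint has six *slots*, two for each listed variable. They hold the two shares of a player variable, or the share of a coin variable twice.

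An input letter is $X=(C,\beta)$. Here $C$ is a constraint, and $\beta$ assigns values to its shares so that $C$ is satisfied. Let $J$ be the share in a uniformly random slot of $C$, and let $\mu$ be the law of $J$ when $C$ is uniform. The channel publicly selects one of two modes.

1) With probability $1-\rho$, it runs the decoy test on $C$, producing $(D_0,B_0)$. Everyone, including the wiretapper, sees $D_0$. Only receiver $K$ sees $B_0$.

2) With probability $\rho$, it runs the standard test on $\beta_J$, producing $(D,B)$. Everyone sees $(J,D)$. Receiver $k$ also sees $B$ if $t(J)\le k$.

This channel satisfies (1). The target rates are
$$R_k=\rho(1-\psi_0)\sum_{j:\,t(j)=k}\mu_j\quad(k\le T),\qquad R_K=(1-\rho)\Big(1-\frac1M\Big). \tag{9}$$

For $q=2$ we also use a *variant with constant $Z$*. Mode 1 produces no output, mode 2 is unchanged for the legitimate receivers, and receiver $K$ additionally sees $C$ in both modes. In this variant $R_K=\log M$.

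*Lemma 1:* For either channel, if the game is winnable then $R\in\mathcal R$. If it is $\gamma$-losing then $R$ is $\epsilon_0$-far.

*Proof:* For $k\le T$, put $B_k=B\cdot1\{t(J)\le k\}$ and
$$\Delta_k=H(B_k|J,D,U^{k-1})-H(B_k|J,D,U^k).$$
Then $r_k=\rho\Delta_k$ for the first channel, and $r_k=\rho\Delta_k+\rho I(U_k;J|U^{k-1})$ for the variant.

Suppose that the game is winnable. Play a winning strategy, and split each player variable using a fresh uniform first share. Let $U_k$ consist of the shares of round $k$. Draw $C$ uniformly and independently, and let $\beta$ list its shares. Share $j$ is uniform given $U^{t(j)-1}$ and is determined by $U^{t(j)}$. Hence $\rho\Delta_k=R_k$ for $k\le T$. Since $C$ is uniform given $U^T$, also $r_K\ge R_K$.

Now suppose that the game is $\gamma$-losing and that some auxiliaries have $r_k\ge R_k-\rho^2$ for all $k$. Write $U=U^T$ and $\theta=\mathbb E\|P_{C|U}-\mathsf u\|$.

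*Step 1: $C$ is nearly uniform given $U$.* For the first channel,
$$r_K\le(1-\rho)\big(H(B_0|D_0,U)-1/M\big)+\rho.$$
Thus $1-H(B_0|D_0,U)\le2\rho$, and (7) gives $\theta\le2\sqrt\rho$.

For the variant, $r_K\le H(C|U)+\rho$, so $\log M-H(C|U)\le2\rho$. Pinsker's inequality again gives $\theta\le2\sqrt\rho$. In addition, $I(U;J)\le I(U;C)\le2\rho$.

In both cases, therefore, $\Delta_k\ge R_k/\rho-3\rho$ for $k\le T$.

Replace the joint law by $Q(u,c,\beta)=P(u)M^{-1}P(\beta|u,c)$. Where the last factor is undefined, use a fixed satisfying assignment of $c$. Then $\|P-Q\|=\theta$. Each $\Delta_k$ is a difference of two conditional entropies of a bit. By (5), under $Q$,
$$\Delta_k\ge R_k/\rho-15\rho^{1/4}. \tag{10}$$
We work under $Q$ from now on, so that $(C,J)$ is independent of $U$.

*Step 2: Each share is fixed in its own round.* For $\mu_j>0$, let $\pi_{j,k}$ be the law of $\beta_J$ given $J=j$ and $U^k$. By independence, $\pi_{j,k}$ is a martingale in $k$, and
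$$\Delta_k=\sum_{j:\,t(j)\le k}\mu_j\,\mathbb E[\psi(\pi_{j,k-1})-\psi(\pi_{j,k})].$$
Summing (10) over $k\le t$ and using (9) gives
$$\sum_{j:\,t(j)\le t}\mu_j\,\mathbb E\big[(1-\psi(\pi_{j,t(j)-1}))+(\psi(\pi_{j,t})-\psi_0)\big]\le15T\rho^{1/4}.$$
By (8) and the choice of $\rho$, for every $t\le T$,
$$\sum_{j:\,t(j)\le t}\mu_j\,\mathbb E\big[\|\pi_{j,t(j)-1}-\mathsf u\|^2+1-\max\pi_{j,t}\big]\le\eta\triangleq\frac{\gamma^3}{256T^2}. \tag{11}$$

*Step 3: Rounding.* Let $\hat b_j$ be a most likely value under $\pi_{j,t(j)}$, and set $\hat b_j=0$ if $\mu_j=0$. This is a function of $U^{t(j)}$. Applying (11) once for each round gives $\Pr\{\beta_J\ne\hat b_J\}\le T\eta$. So $\beta$ and $\hat b$ disagree in some slot of $C$ with probability at most $6T\eta$.

The assignment $\beta$ always satisfies $C$, and $C$ is uniform and independent of $\hat b$. Hence $\hat b$ violates an expected fraction at most $6T\eta$ of the constraints.

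Let $j$ be the coin of round $t$, so that $\mu_j\ge\gamma/3$. The martingale property and (11) give
$$\begin{aligned}
\mathbb E\|Q_{\hat b_j|U^{t-1}}-\mathsf u\|&\le\mathbb E[1-\max\pi_{j,t}]+\mathbb E\|\pi_{j,t-1}-\mathsf u\|\\
&\le3\eta/\gamma+\sqrt{3\eta/\gamma}\le\frac{\gamma}{4T}.
\end{aligned}\tag{12}$$

*Step 4: A strategy.* The player simulates $U_1,U_2,\dots$ privately. In a player round $t$, it draws $U_t$ from $Q(\cdot|U^{t-1})$ and plays the values given by $\hat b$. In a coin round, it draws $U_t$ conditioned also on $\hat b_j$ being equal to the actual coin. If that event has probability zero, it continues arbitrarily.

Couple this play to $Q$ round by round. By (12), the two differ with probability at most $\gamma/4$. The strategy therefore violates an expected fraction at most $6T\eta+\gamma/4<\gamma$ of the constraints, a contradiction. ■

### C. The Auxiliary Alphabets

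To finish Theorem 3, take $T=K-1$ coin rounds and $M=T$ constraints. Constraint $j$ lists coin $j$ three times and allows every value. The game is winnable, $|\mathcal X|=Tq$ and $\mu_j=1/T$. Put $\gamma=1/T$, so that $\epsilon_0=(5T)^{-48}$.

Apart from the final contradiction, Steps 1–4 use only that each coin occurs in at least $\gamma M$ constraints. So for auxiliaries as in the theorem, the law of $(\hat b_1,\dots,\hat b_T)$ is within $1/4$ of uniform.

In the Markov form, $\pi_{j,T}$ is a function of $U_T$. Hence $\pi_{j,k}=\mathbb E[\pi_{j,T}|U^k]$ is a function of $U_k$. For $j\le k$, let $\tilde b_j$ be a most likely value under $\pi_{j,k}$. Comparing both $\tilde b_j$ and $\hat b_j$ with $\beta_J$ given $J=j$, we get $\Pr\{\tilde b_j\ne\hat b_j\}\le2T\eta$ from (11).

Thus $(\tilde b_1,\dots,\tilde b_k)$ is a function of $U_k$ whose law is within $1/4+2T^2\eta<1/2$ of uniform on $q^k$ points. It takes at least $q^k/2$ values. ■

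### D. Hard Games

Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ [21]. Make each transmitted bit a round of a game with $q=2$. In a last round, let the player write the gate values of the verifier's circuit. The constraints check the gates and acceptance. Add a trivial constraint for each coin, and repeat constraints until $M$ is a power of two.

Members of the language give winnable games, and non-members give $1/(2M)$-losing games. Both $1/\epsilon_0$ and the description length of the channel with constant $Z$ are polynomial. Lemma 1 and Section III-C now prove Theorem 1.

For Theorem 2d), we need $\gamma$ to depend only on the number of rounds. Making a game locally checkable in this way follows the idea of [22].

*Lemma 2:* There is an absolute constant $\kappa>0$ with the following property for every fixed $L\ge1$. From an $m$-variable CNF formula $F$ and an integer $N$, one can construct a game with $2L+1$ rounds that is winnable if $F$ has exactly $N$ satisfying assignments, and is $\kappa/(64L)$-losing otherwise. The construction time and $q$ are at most $2^{O(m/L)}\mathrm{poly}(|F|)$, with an absolute constant in the exponent.

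*Proof:* We use the sum-check protocol [23] in the block form of [18, Theorem 3.4]. Split the variables into $L$ blocks of at most $\lceil m/L\rceil$ variables, and identify the assignments of a block with elements of a prime field. Interpolation turns $F$ into a polynomial in $L$ field variables, of degree at most $d_F=2^{\lceil m/L\rceil}|F|$ in each.

Draw the $L$ challenges from $q$ fixed field elements, where $q$ is a power of two between $2Ld_F$ and $4Ld_F$. The prover names a prime between $\max(q,2^m)$ and twice that number, and the verifier checks it. Completeness is perfect, and the soundness error is at most $Ld_F/q\le1/2$. The messages and the verifier's circuit have size $2^{O(m/L)}\mathrm{poly}(|F|)$.

We also use assignment testers [24]. For an absolute rational $\kappa\in(0,1]$, any circuit with inputs $x$ can be converted in polynomial time into a 3-CNF formula in $(x,y)$ with two properties:

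- if $x$ is accepted, some $y$ satisfies every clause;
- if $x$ differs from every accepted input in at least a fraction $\lambda$ of its positions, every $y$ violates at least a fraction $\kappa\lambda$ of the clauses.

Fix an explicit binary linear code of polynomial length and relative distance at least $1/4$. Pad all messages and challenges to its dimension. Apply the tester to the circuit that accepts $2L$ blocks exactly when they encode an accepting transcript.

In round $2i-1$ the player writes the encoding of message $i$, and round $2i$ draws challenge $i$. In the last round the player writes the encodings of the challenges, together with $y$. Each player variable is read as a bit through its first coordinate. Half of the constraints are the clauses of the tester. The other half check each bit of each encoded challenge against the corresponding coin. Repetition makes the two halves equal in size.

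If $N$ is correct, the game is winnable. Otherwise, decoding each written message to a nearest codeword turns any strategy into a prover, whose transcript is rejected with probability at least $1/2$. On that event there are two cases.

- Some written challenge block is at distance at least $1/8$ from the encoding of the actual coin. Then at least a fraction $1/(8L)$ of the second half is violated.
- No such block exists. Every accepting transcript differs from the rejected one in some message or challenge, and the corresponding written block is at distance at least $1/8$ from its encoding. So at least a fraction $\kappa/(16L)$ of the first half is violated.

The expected violated fraction is at least $\kappa/(64L)$. Each coin occurs in a fraction $1/(2L)$ of the constraints. ■

### E. From Encoders to Proofs

For any encoder with independent uniform messages, define
$$\hat r_k=\tfrac1nI(W_k;\mathbf Y_k|W^{k-1},\mathbf Z).$$

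*Lemma 3:* Every encoder has $\hat r\in\mathcal R$. The encoder of an $\epsilon$-code for $R$ has $\hat r_k\ge R_k-(4+R_k)\sqrt\epsilon$.

*Proof:* We adapt the identification in [7, eq. (67)]. Let $U_{k,i}=(W_k,\mathbf Y_k^{i-1})$. By (1), given $(\mathbf Y_k^{i-1},\mathbf Z^{i-1})$, the past outputs of receivers $1,\dots,k-1$ are independent of the messages and of all outputs from time $i$ onwards. Hence
$$\begin{aligned}
n\hat r_k&=\sum_iI(W_k;Y_{ki}|W^{k-1},\mathbf Y_1^{i-1},\dots,\mathbf Y_k^{i-1},\mathbf Z)\\
&\le\sum_iI(U_{k,i};Y_{ki}|U_{1,i},\dots,U_{k-1,i},\mathbf Z).
\end{aligned}$$
Choose $i$ uniformly, and include $i$ and $(Z_l)_{l\ne i}$ in the first auxiliary. This can only increase the bound for $k=1$. By memorylessness, replacing the last auxiliary by $X_i$ can only increase the bound for $k=K$. This gives (2).

For an $\epsilon$-code, (4) and Fano's inequality give
$$n\hat r_k=H(W_k|W^{k-1},\mathbf Z)-H(W_k|W^{k-1},\mathbf Y_k,\mathbf Z)\ge(1-\epsilon)\ell_k-n\epsilon-2\sqrt\epsilon,$$
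which implies the second claim. ■

Take an instance from Lemma 1, and choose $\epsilon$ so that
$$(4+\max_kR_k)\sqrt{2\epsilon}\le\epsilon_0/2. \tag{13}$$
Any $2\epsilon$-code has $\hat r_k\ge R_k-\epsilon_0/2$ for all $k$. If the game is $\gamma$-losing, every encoder has $\hat r_k<R_k-\epsilon_0$ for some $k$. We now show that Arthur can tell these cases apart.

The problem Entropy Difference presents two circuits, fed with uniform bits, whose output entropies differ by at least one. It asks whether the first entropy is the larger. This problem has a statistical zero-knowledge proof [25] and hence lies in AM [26]. Now
$$n\hat r_k=\big[H(W^k,\mathbf Z)+H(W^{k-1},\mathbf Y_k,\mathbf Z)\big]-\big[H(W^{k-1},\mathbf Z)+H(W^k,\mathbf Y_k,\mathbf Z)\big].$$
Each bracket is the entropy of a distribution that can be sampled using the encoder and the channel.

Take $N_0=\lceil12/\epsilon_0\rceil$ independent copies. In the two cases above, $N_0n\hat r_k$ lies at least 3 above, or at least 3 below, the threshold $N_0n(R_k-3\epsilon_0/4)$. Round the threshold to an integer, and absorb it by appending uniform bits to one of the circuits. By (5), sampling the channel to polynomially many bits of precision changes the entropy difference by less than one. We obtain one instance of Entropy Difference for each $k$.

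Merlin sends an encoder of size at most $\sigma$, and the $K$ protocols are amplified and run in parallel. Arthur accepts if all of them accept. The number of messages is an absolute constant, so it can be reduced to two at a fixed polynomial cost [27]. The total time is $\mathrm{poly}(\sigma,s,1/\epsilon_0)$. The protocol accepts with high probability if an $\epsilon$-code with an encoder of size at most $\sigma$ exists. It rejects with high probability if the game is $\gamma$-losing.

*Proof of Theorem 2b):* Apply this protocol to the PSPACE-hard games of Section IV-D, with $\sigma$ polynomial. It gives PSPACE $\subseteq$ AM, and the reverse inclusion always holds. ■

*Proof of Theorem 2c), "only if":* Run the scheme on the same instances. Check the message lengths, and estimate $P_e$ to within $\epsilon/2$ by simulation. Accept if the estimate is at most $3\epsilon/2$. There is no leakage to check because $Z$ is constant, and a $\gamma$-losing game admits no $2\epsilon$-code. After repetition, this decides a PSPACE-complete problem in BPP. ■

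*Proof of Theorem 2d):* Use Lemma 2 with $L=\lfloor(K-2)/2\rfloor$, adding an empty round if necessary, and use the channel with the wiretapper. All its rates are at most one, and $\epsilon_0\ge K^{-O(1)}$. So (13) holds with $\epsilon=K^{-c_1}$ for an absolute integer $c_1$.

Encoders of size $O(s^{c_0K})$ would give a two-message protocol for counting satisfying assignments in time
$$2^{O((c_0K+1)m/L)}\mathrm{poly}(|F|),$$
with an absolute constant in the exponent. For small $c_0$ and large $K$, this contradicts AMETH. ■

### F. The Box and the Simplex

We prove Theorem 4. The combinatorial part of the argument is related to red-blue set cover [28] and to expanding sequences of sets [29].

Let $\delta\le1/4$ be the reciprocal of a large integer, depending on $K$ and $\zeta$. By the PCP and parallel repetition theorems [24], [30], there is a finite label set $\Sigma$ for which the following problem is NP-hard. Given a loopless graph with edge multiset $\mathcal E$ and nonempty relations $\Pi_e\subseteq\Sigma^2$, distinguish these cases:

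- YES: some labeling of the vertices satisfies every edge;
- NO: no labeling satisfies more than a fraction $\delta^7$ of the edges.

By repeating edges and adding unused labels, assume that $|\mathcal E|\ge1/\delta$ and that $\delta|\Sigma|$ is an integer.

1) Two random sets:

Let $\Omega=\{(e,\sigma):\sigma\in\Pi_e\}$. An *edge set* consists of all elements of $\Omega$ that belong to one uniformly random edge. For a *label set*, draw $\delta|\Sigma|$ independent pairs $(v,a)$, where $v$ is a random endpoint of a random edge and $a$ is a uniform label. Take all elements of $\Omega$ that give label $a$ to $v$ for one of these pairs.

For $S\subseteq\Omega$, let $f_{\rm e}(S)$ and $f_{\rm l}(S)$ be the probabilities that an edge set and a label set meet $S$. Let $\Lambda$ be the mean number of labels that elements of $S$ give to a random endpoint $v$. Then
$$1-e^{-\delta\Lambda}\le f_{\rm l}(S)\le\delta\Lambda. \tag{14}$$

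In the NO case, we claim that
$$f_{\rm e}(S)\le f_{\rm l}(S)+3\delta\quad\text{for all }S. \tag{15}$$
If $\Lambda\ge\delta^{-2}$, this follows from (14). Otherwise, at most a fraction $2\delta$ of the edges have an endpoint with more than $\delta^{-3}$ labels. Choosing one of these labels at random for each vertex satisfies an expected fraction at least $(f_{\rm e}(S)-2\delta)\delta^6$ of the edges. Hence $f_{\rm e}(S)\le3\delta$, which proves (15).

Let $\mathcal X$ consist of a letter $x_0$ and disjoint copies $\Omega_1,\dots,\Omega_K$ of $\Omega$. Let $A_k$ be the union of an edge set in $\Omega_k$ and label sets in $\Omega_{k+1},\dots,\Omega_K$, all independent. Each letter belongs to $A_k$ with probability at most $\delta$. For $S\subseteq\mathcal X$, put $f_k(S)=\Pr\{A_k\cap S\ne\emptyset\}$, so that
$$1-f_k(S)=\big(1-f_{\rm e}(S\cap\Omega_k)\big)\prod_{j>k}\big(1-f_{\rm l}(S\cap\Omega_j)\big).$$
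In the NO case, (15) gives
$$f_{k+1}(S)\le f_k(S)+3\delta\quad\text{for all }S. \tag{16}$$

2) The channel:

Put $\tau=(\delta/(K|\mathcal E|))^{1/\delta}$, so that $\ln(1/\tau)\ge1/\delta$. The channel selects $j\in\{1,\dots,K\}$ with probability $\delta^{K+1-j}$ and is otherwise idle. It draws $A_j$ and sets $B=1\{X\in A_j\}$.

Everyone sees $j$, $A_j$ and the logical OR of $B$ with an independent Bernoulli$(\tau)$ bit. Receiver $k$ also sees $B$ if $j\le k$. For fixed $K$ and $\delta$, this degraded channel has polynomial size.

When $\Pr\{B=1\}=u$, the wiretapper's uncertainty about $B$, in nats, is
$$u\ln(1+v/u)+v\ln(1+u/v),\qquad v=\tau(1-u).$$
The first term lies in $[0,\tau]$. The second lies between $(1-u)\tau\ln(1+u/\tau)$ and $\tau\ln(1+u/\tau)$. After division by $\tau\ln(1/\tau)$, the uncertainty therefore lies between $\omega(u)-u$ and $\omega(u)+2\delta$, where
$$\omega(u)=\frac{\ln(1+u/\tau)-\ln(1+u)}{\ln(1/\tau)}=\frac1{\ln(1/\tau)}\int_\tau^1\frac u{u+t}\,\frac{dt}t\in[0,1].$$
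Note that $\omega(0)=0$, and that $\omega(u)\ge1-2\delta$ for $u\ge\tau^\delta=\delta/(K|\mathcal E|)$.

Define $F_k(p)=\mathbb E\,\omega(p(A_k))$ and $\nu_k=\delta^{K+1-k}\tau\log(1/\tau)$. We have $\mathbb E\,p(A_k)\le\delta$, and the modes $j<k$ contribute at most $2\delta\nu_k$ to $\phi_k$. Consequently,
$$|\phi_k(p)/\nu_k-F_k(p)|\le4\delta. \tag{17}$$
Taking $p$ uniform on one letter per edge of $\Omega_k$ for the lower bound, we obtain
$$1-6\delta\le\mathsf C_k/\nu_k\le1+4\delta. \tag{18}$$

3) The YES case:

Give mass $1-\delta$ to $x_0$. Give mass $\delta/(K|\mathcal E|)$ to each letter, in each copy, that agrees with a fixed satisfying labeling. Take $U_k=1\{X\in\Omega_k\}$ for $k<K$.

On the event $X=x_0$, we have $F_k(P_{k-1})\ge1-2\delta$. On the same event, $P_k$ is supported on $x_0$ and the agreeing letters of later copies. Those letters have $\Lambda=1$, so (14) gives $F_k(P_k)\le K\delta$. By (3) and (17),
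$$r_k/\nu_k\ge1-(K+12)\delta\quad\text{for all }k. \tag{19}$$

4) The NO case:

We have $u/(u+t)=\mathbb E[1-e^{-\Xi u}]$ when $\Xi$ is exponential with rate $t$. Mixing over $t$ gives a random variable $\Xi$ with $\omega(u)=\mathbb E[1-e^{-\Xi u}]$. Given this $\Xi$, put each letter $x$ in $S$ independently with probability $1-e^{-\Xi p(x)}$. Then $F_k(p)=\mathbb Ef_k(S)$ for every $k$.

By (16), $F_{k+1}(p)\le F_k(p)+3\delta$ for every $p$. For any auxiliaries, (3) and (17) now give
$$\sum_k\frac{r_k}{\nu_k}\le F_1(P_0)+\sum_{k<K}\mathbb E[F_{k+1}(P_k)-F_k(P_k)]+8K\delta\le1+11K\delta. \tag{20}$$
For small enough $\delta$, (18)–(20) prove Theorem 4. ■

## V. Conclusion

Adding receivers to the degraded BC changes the form of the secrecy capacity region very little, but it makes the region PSPACE-complete and can force exponentially large auxiliary alphabets. Short codes with affine layers always exist. Unless PSPACE = AM, however, some channels admit no polynomial-size encoder, whatever the code structure.

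The constants in our reductions have not been optimized. Our proofs of Theorem 2d) and Theorem 4 use the wiretapper, and we do not know whether these two results hold without it.
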